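# Rich Inputs for Identification and Control of Contracting Systems with Unknown Time Constants

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how rich a training input can be for nonlinear systems made of first order lags coupled through a Lipschitz map that contracts the state in the maximum norm. The class includes Memory Neuron Networks with bounded weights and no memory in the output layer. Suppose that $n$ time constants are unknown in $[1,T]$, and fix the order, the contraction factor and a small accuracy. One bounded input keeps every such system near each of its reachable states for a fraction of the time of order $(\log T)^{-\lfloor n/2\rfloor}$, and no input does better. For independent and identically distributed inputs the fraction can be exponentially small in $T$. Training on the new input gives a guarantee for all signals. We also show that the worst-case cost of learning to regulate an unknown plant of this class is of order exactly $T(\log T)^{\lfloor (n-1)/2\rfloor}$. The time needed to identify the plant is the same, to within a factor $\log T\log\log T$.**

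## I. Introduction

A network is usually fitted to a nonlinear plant by making its mean square error small along one training signal [1], [2]. The model is then used on other signals, often generated by a controller that did not exist at the time of training. One needs to know when a small error on the first signal implies a small error on the others.

Sastry, Santharam and Unnikrishnan [1] raised this question in their study of Memory Neuron Networks (MNNs), in which the units of a feed-forward network drive first order filters with trainable coefficients. Their analysis concerns the mean error under an independent and identically distributed (*iid*) input. They left open whether this input makes the model valid for all signals, and what a sufficiently rich input for a nonlinear plant should be.

For linear plants the answer is persistence of excitation [3], [4]. For analytic nonlinear families, generic experiments with exact measurements determine the input-output behavior [5]. Musavi *et al.* [6] obtain convergence rates under *iid* inputs for linearly parameterized analytic systems with measured states, in terms of excitation constants that are positive but not explicit. Active learning has guarantees when the features are known and the state is measured [7]. Space-filling designs compute an input from a model of the plant [8]. These results do not say what is possible when the time scales of the plant are unknown.

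Unknown time scales are the reason for making memory coefficients trainable, and they are a serious obstacle to excitation. A slow filter averages an *iid* input to almost a constant, while a slow input leaves the fast filters at equilibrium. A nonlinear plant may reveal part of its behavior only when several particular scales are excited together.

In this paper we settle the dependence on time scales for deterministic systems of first order lags coupled through a contraction. We measure richness by the least fraction of time spent near a reachable state. Let $n$ time constants be unknown and at most $T$. For fixed order, contraction factor and accuracy, we prove the following. The lower bounds are for Lipschitz nonlinearities and a sufficiently small accuracy.

1. The best richness is of order $(\log T)^{-\lfloor n/2\rfloor}$. That of an *iid* input is at most $e^{-T/8}$.
2. For families with finitely many bounded parameters, a suitable input bounds the error on all signals by a fixed power of $(\log T)^{\lfloor n/2\rfloor}$ times the training error. Here $n$ counts both plant and model.
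3. Visiting all reachable states, and learning to regulate the plant, each cost order $T(\log T)^{\lfloor (n-1)/2\rfloor}$ steps. Identification costs at least this much, and at most $\log T\log\log T$ times as much.

Trying every combination of time constants would give the exponent $n$. The exponent is halved because a good input has to be tuned only to every second time constant.

Section II defines the systems and the measure of richness. Sections III and IV treat identification and control. Section V discusses related ideas and limitations, and Section VI concludes. The longer proofs are in the Appendix.

## II. Systems of Memory Neurons

### A. System Structure

All norms are maximum norms, logarithms are to base two, and $s_+=\max(s,0)$. The input $u(k)$ lies in $U=[-1,1]$ and the state $x(k)$ in $X=[-1,1]^N$. We consider systems

$$x_i(k+1)=x_i(k)+\frac{f_i(x(k),u(k))-x_i(k)}{\tau_i},\qquad y(k)=h(x(k),u(k)),\tag{1}$$

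with time constants $\tau_i\ge1$. The output map $h:X\times U\to[-1,1]$ is 1-Lipschitz. The map $f:X\times U\to X$ satisfies

$$|f(x,u)-f(x',u)|\le\rho|x-x'|\tag{2}$$

for a fixed $\rho\in[1/2,1)$. Feedback between the states is allowed. When studying one system we number its states so that $\tau_1\le\dots\le\tau_N$, and we put $\tau_0=1$.

By (2), two trajectories with the same input satisfy

$$|x(k)-x'(k)|\le2\exp(-(1-\rho)k/\tau_N).\tag{3}$$

Hence an input defined at all integer times determines exactly one trajectory defined at all integer times. We call it an *entire* trajectory, and we call its points $(x(k),u(k))$ *reachable*.

A *word* $W$ is a finite input sequence. Its length is $|W|$ and its periodic repetition is $W^\infty$. We write $\langle g\rangle_W$ for the mean of $g(x,u)$ along the periodic trajectory of $W^\infty$. Put

$$J^*=\sup_W\,\langle h\rangle_W .$$

By (3), no input has a long-run mean output above $J^*$, whether or not it is generated by feedback.

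### B. Classes of Plants and Networks

Let $\mathcal F$ be a family of pairs $(f,h)$. We assume that for each $\delta>0$ it can be covered by a finite number $\mathcal N(\delta)$ of uniform $\delta$-balls centered in $\mathcal F$. Two cases are of interest.

- The family $\mathcal F_{\rm Lip}$ contains all pairs for which $f$ is also 1-Lipschitz in $u$. Here $\log\mathcal N(\delta)$ is polynomial in $1/\delta$.
- A family is *parametric* if $\mathcal N(\delta)$ is polynomial in $1/\delta$. This holds when the maps depend in a Lipschitz manner on finitely many bounded parameters.

For $1\le n\le N$ and $T\ge2$, the class $\mathcal S(\mathcal F,n,T)$ consists of the systems with $(f,h)\in\mathcal F$ and $\tau\in[1,T]^N$ in which at most $n$ time constants differ from 1. The other states are unit delays.

Throughout, $0<\epsilon\le1/2$. The letter $Q$ denotes a number of the form

$$C\epsilon^{-a}\,\mathcal N(\epsilon^a/C)^a,$$

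where $C$ and $a$ depend only on $N$ and $\rho$ and may change from line to line. Thus $Q$ never depends on $T$, and it is polynomial in $1/\epsilon$ for a parametric family.

A memory neuron of [1] with coefficient $\alpha$ is a state of (1) with $\tau=1/\alpha$. Consider an MNN with bounded weights and no memory neurons in its output layer. Each memory neuron is driven by a Lipschitz function of the input and the earlier layers. Multiply the states of layer $\ell$ by $\lambda^\ell$, and extend the maps to the cube by clipping. For small $\lambda$, (2) holds, and the output is 1-Lipschitz after division by a constant. Neither constant depends on the memory coefficients. Networks of a fixed architecture therefore form a parametric family.

A plant (1) together with such a network is again a system (1). This includes the series-parallel connection: take the plant as layer zero and a unit delay holding $y(k-1)$ as layer one.

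### C. Richness of an Input

Let $u(0),u(1),\dots$ be a deterministic or random input, chosen without reference to the particular system, and let $x(0)=0$. Its *richness* for a class of systems is

$$R_\epsilon(u)=\inf\ \liminf_{K\to\infty}\frac1K\sum_{k<K}\Pr\{|(x(k),u(k))-\xi|\le\epsilon\}.$$

The infimum is over all systems of the class and all their reachable points $\xi$. Visiting conditions of this kind also underlie persistence of excitation for radial basis networks [9].

This quantity governs the passage from one signal to all signals. Let $e(x,u)$ be 1-Lipschitz, for example the scaled difference between the outputs of plant and model. Let

$$\mathcal E(e)=\liminf_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\,e(x(k),u(k))^2$$

be the training error. Let $\|e\|$ be the supremum of $|e|$ over reachable points, which is the worst error over all signals once the initial state is forgotten. Within $\epsilon$ of $\xi$ we have $|e|\ge|e(\xi)|-\epsilon$, so

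$$\|e\|\le\epsilon+\sqrt{\mathcal E(e)/R_\epsilon(u)}.\tag{4}$$

Conversely, the function

$$g_\xi(x,u)=(\epsilon-|(x,u)-\xi|)_+\tag{5}$$

has $\|g_\xi\|=\epsilon$ when $\xi$ is reachable. Its training error is at most $\epsilon^2$ times the fraction of time spent near $\xi$. An input of low richness therefore hides some error of size $\epsilon$.

## III. Rich Inputs for Identification

### A. Construction of Probes

The construction rests on two facts. The first is that a reachable point can be revisited for a share of the time that does not depend on the time constants.

*Proposition 1:* There is $\Gamma=C\epsilon^{-a}$, with $C,a$ depending only on $N,\rho$, with the following property. For every system (1), (2) and every reachable $\xi$, some word of length at most $\Gamma\tau_N$ has a periodic trajectory that is within $\epsilon$ of $\xi$ for a fraction at least $1/\Gamma$ of its period.

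The second fact is that half of the time constants need not be known. Call $S\subset\{0,\dots,N\}$ a *cover* if it contains 0 and at least one member of each pair $\{i-1,i\}$.

*Proposition 2:* Given $\mathcal F$ and $\epsilon$, there are $\delta\in[1/Q,1]$, $\Gamma\in[1,Q]$ and a list of at most $Q$ *rules* as follows. A rule takes a number $H\ge1$ and some powers of $1+\delta$, and returns a word of length $\lceil\Gamma H\rceil$, called a *probe*.

Take any system with $(f,h)\in\mathcal F$, any cover $S$ and any $H\ge\tau_N$. Supply every rule with $H$ and with the $\tau_i$, $i\in S$, rounded down to powers of $1+\delta$. The list can be chosen to guarantee either of the following.

(a) One of the probes gives mean output at least $J^*-\epsilon$, from every initial state.

(b) For every reachable $\xi$, one of the probes keeps $(x,u)$ within $\epsilon$ of $\xi$ for a fraction at least $1/Q$ of its length, from every initial state.

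Both propositions are proved in the Appendix. We call the powers of $1+\delta$ in $[1,T]$ *grid values*. There are at most $Q\log T$ of them.

The reason for Proposition 2 can be seen by considering a time constant that is not supplied. If it is comparable to a neighbor, it can be guessed among boundedly many values. If it is far from both neighbors, the dynamics at that scale are one-dimensional. A scalar state crosses each level equally often in both directions, so its mean drift at each level is zero. Its effect on the slower states can then be reproduced by holding it at a succession of equilibria. To hold it there one does not need to know its speed.

### B. The Best Possible Richness

*Theorem 1:*

(a) For every $\mathcal F$, $\epsilon$ and $T$, there is a periodic input whose richness for $\mathcal S(\mathcal F,n,T)$ satisfies

$$R_\epsilon\ge Q^{-1}(\log T)^{-\lfloor n/2\rfloor}.$$

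(b) Suppose that $\mathcal F$ contains a pair with $f(x,u)=(u,\dots,u)$, that $\epsilon\le1/20$, and that $T\ge T_0(n)$. Then every input satisfies

$$R_\epsilon\le C_n(\log T)^{-\lfloor n/2\rfloor}.$$

*Proof:* For (a), use Proposition 2(b) with $H=T$ and the cover

$$\{0,\dots,N-n\}\cup\{N-1,N-3,\dots\}.$$

The time constants with indices up to $N-n$ equal 1. The cover contains $\lfloor n/2\rfloor$ other indices. Concatenate the probes given by all rules for all choices of these $\lfloor n/2\rfloor$ grid values, and repeat the result periodically. A period consists of at most $Q(\log T)^{\lfloor n/2\rfloor}$ probes of equal length, and it contains a suitable probe for every system and every $\xi$.

Part (b) is proved in Appendix D. ∎

The obstruction in (b) is present even in a bank of linear filters. It is the cost of not knowing the time constants. Ignorance of the nonlinearity affects only $Q$.

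One input can serve for all accuracies. Given periodic inputs $u_1,u_2,\dots$ from (a), divide time into intervals of lengths $t=1,2,\dots$, and use $u_r$ in interval $t$ when $t\equiv2^{r-1}\pmod{2^r}$. Probes work from every initial state, so the guarantee for $u_r$ is reduced only by the factor $2^{-r}$. The same device removes the need to know the order.

*Corollary 1:* Let $\mathcal F$ be parametric. There are $C,\theta>0$, independent of $T$, and for each $T$ an input, such that

$$\|e\|\le C\left[(\log T)^{\lfloor n/2\rfloor}\,\mathcal E(e)\right]^\theta$$

for every system in $\mathcal S(\mathcal F,n,T)$ and every 1-Lipschitz $e$ for which the bracket is at most 1.

*Proof:* Interleave the inputs for $\epsilon=2^{-r}$. Then $1/R_\epsilon\le C\epsilon^{-a}(\log T)^{\lfloor n/2\rfloor}$ for all $\epsilon$. If the bracket equals $s>0$, put $\epsilon=\frac12s^{1/(a+2)}$ in (4). If $s=0$, let $\epsilon\to0$. ∎

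By Theorem 1(b) and (5), the power of $\log T$ cannot in general be lowered. Applied to a plant and a network together, the corollary is a guarantee of the kind asked for in [1]: weights with small training error are accurate on every signal.

### C. Examples

The examples below show how the customary training signals behave. We use the bounded differences inequality [10]. If $Z$ is a function of independent variables, and changing the $r$th variable changes $Z$ by at most $c_r$, then

$$\Pr\{Z-\mathbb EZ\ge t\}\le\exp\Big(-2t^2\Big/\sum c_r^2\Big).$$

*Example 3.1:* Let $u$ be *iid* with any distribution, and let $x$ be one filter of $u$ with time constant $T$. Then $\sum c_r^2\le4/T$. By symmetry assume $\mathbb Eu\le0$. The state $x=1$ is reachable, but $\Pr\{x(k)\ge1/2\}\le e^{-T/8}$. Hence $R_\epsilon\le e^{-T/8}$.

*Example 3.2:* Analytic activations of bounded gain do not remove the difficulty. Keep the input and filter of Example 3.1, and let $\sigma$ be the logistic function. The functions $\sigma(x+i)$, $0\le i\le r$, are linearly independent. Some nonzero combination $e$ vanishes to order $r$ at $x=\mathbb Eu$. Then $\|e\|$ is a positive constant, whereas the tail bound gives $\mathcal E(e)=O(T^{-r})$. For this network $n=1$, so the bound of Corollary 1 does not depend on $T$ at all.

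*Example 3.3:* Let each *iid* value be held for $d$ steps. We show that one plant defeats every choice of $d$. Put $x_1(k+1)=u(k)$, and let $x_2,x_3$ filter $|u-x_1|/2$ with time constants $T/2$ and $T$. Apply a constant input followed by $\lceil T/2\rceil$ alternations between $\pm1$. For large $T$ this gives $x_2-x_3>1/5$, since the limit is $e^{-1/2}-e^{-1}$.

Under the held input, $|u-x_1|$ vanishes except at multiples of $d$. The weights of either filter, summed over a residue class modulo $d$, are within $2/T$ of $1/d$. So the mean of $x_2-x_3$ is eventually $O(1/T)$. Each independent value affects two terms of each filter, so $\sum c_r^2=O(1/T)$. Thus $R_{1/20}\le e^{-cT}$ for large $T$, with $c>0$ independent of $d$.

### D. Length of the Experiment

We now count steps instead of fractions of time. The distance $D(A,A')$ between two plants is the supremum of $|y_A(0)-y_{A'}(0)|$ over entire trajectories with a common input.

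*Theorem 2:* For the class $\mathcal S(\mathcal F,n,T)$ the following hold.

(a) There is a word of length at most $QT(\log T)^{\lfloor(n-1)/2\rfloor}$ that takes every system, from every initial state, to within $\epsilon$ of each of its reachable points.

(b) Suppose that only $y$ is measured, with arbitrary errors of size at most $\epsilon$. There is a randomized adaptive experiment that returns, with probability one, a model within distance $23\epsilon$ of the plant. Its expected length is at most

$$QT(\log T)^{\lfloor(n-1)/2\rfloor+1}\log(2\log T).$$

(c) Let $\mathcal F=\mathcal F_{\rm Lip}$, $\epsilon\le\epsilon_0(n)$ and $T\ge T_0(n)$. In the worst case, each of the tasks in (a) and (b) requires at least $c_nT(\log T)^{\lfloor(n-1)/2\rfloor}$ steps, even with exact measurements.

*Proof:* For (a), use Proposition 2(b) with the cover

$$\{0,\dots,N-n\}\cup\{N,N-2,\dots\}.\tag{6}$$

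For each grid value $s$ proposed for $\tau_N$, put $H=2s$. Apply the probes of all rules for all choices of the other $\lfloor(n-1)/2\rfloor$ grid values. The lengths form a geometric sum over $s$, which gives the bound.

Parts (c) and (b) are proved in Appendices D and E. ∎

## IV. Regulation of an Unknown Plant

Let $y$ now be a measure of performance. In a regulation problem it is minus a multiple of the distance of the plant output from its set point. The controller knows the class but not the plant. We compare it with $J^*$, the best long-run performance available to a controller that knows everything.

*Theorem 3:* Suppose that only $y$ is measured, with errors of size at most $\epsilon$. There is a controller such that, for every plant in $\mathcal S(\mathcal F,n,T)$, every initial state and every $K$,

$$\sum_{k<K}y(k)\ge K(J^*-9\epsilon)-\Delta,\tag{7}$$

where $\Delta=QT(\log T)^{\lfloor(n-1)/2\rfloor}$.

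Under the hypotheses of Theorem 2(c), any controller that guarantees (7) with probability one has $\Delta\ge c_nT(\log T)^{\lfloor(n-1)/2\rfloor}$.

*Proof:* Use Proposition 2(a) with the cover (6). Go through the grid values $s$ in increasing order, keeping one incumbent word, initially a single zero.

At level $s$, form the probes as in the proof of Theorem 2(a). Repeat each of them, and also the incumbent, for $\lceil C/\epsilon\rceil\lceil2\Gamma s\rceil$ steps, and record the measured mean output. Replace the incumbent by the best probe if that probe's record exceeds the incumbent's by more than $4\epsilon$. After the last level, repeat the incumbent forever.

By (3), repeating a word $W$ for $\ell$ steps from any state gives mean output

$$\langle h\rangle_W+O\big((\tau_N+|W|)/\ell\big).\tag{8}$$

Let $s^*$ be the rounded value of $\tau_N$. If $C$ is large, every record at a level $s\ge s^*$ is within $2\epsilon$ of the corresponding $\langle h\rangle_W$. At level $s^*$ some probe has $\langle h\rangle_W\ge J^*-\epsilon$. The incumbent after that level therefore has $\langle h\rangle_W\ge J^*-9\epsilon$, and later replacements only increase this value.

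The search takes at most $QT(\log T)^{\lfloor(n-1)/2\rfloor}$ steps and loses at most 2 in each. Applying (8) to the remaining time proves (7).

The lower bound is proved in Appendix D. ∎

Thus, at fixed accuracy, a plant with one or two unknown time constants can be regulated after a bounded multiple of $T$ steps. Each further pair costs one factor of $\log T$.

## V. Discussion

The argument for first order memory in [1] was that its stability is easy to maintain. Our results give another argument, which is that such systems are easy to excite. A single resonant second order section behaves differently. For integer $T\ge2$ and $0\le l<T$, let

$$w_l(k)=\frac1T\sum_{t\ge0}(1-1/T)^te^{2\pi ilt/T}u(k-1-t).$$

A sine or cosine input brings $|w_l|$ to at least $1/2$. However, Parseval's identity on the residues modulo $T$ gives $\sum_l|w_l(k)|^2\le(1-e^{-1})^{-2}<3$ for every input. Some $|w_l|$ therefore exceeds $1/4$ with lower frequency at most $48/T$. An unknown resonance costs a factor of at least order $T$, while two unknown lags cost only $\log T$.

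Several ingredients of the proofs have earlier sources. Replacing fast states by their averages is the method of occupational measures for singularly perturbed control systems [11], [12]. Artstein and Leizarowitz [13] exploited the special nature of one-dimensional fast dynamics in that theory. Those works take limits in which the scales separate. Here the estimates must hold uniformly over all arrangements of the time constants, and the input must not depend on half of them.

Lemma 5 below is a Carleson-type estimate, closely related to the oscillation inequalities for ergodic averages [14]. The elimination step in Appendix E adapts an idea of Angluin and Dohrn [15]. We know of no earlier determination of the rates in Theorems 1–3.

The results have several limitations. They are sharp in $T$, but we have not determined the best dependence on $\epsilon$ or $N$. For $\mathcal F_{\rm Lip}$ our constant is exponential in a power of $1/\epsilon$. The probes are selected by a search over a net of systems, and we claim no computational efficiency. The gap between parts (b) and (c) of Theorem 2 remains open. Finally, Corollary 1 applies to any weights that achieve a small training error, but it does not show that a gradient algorithm finds them.

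## VI. Conclusion

For contracting systems with $n$ unknown time constants, the richest input reaches every reachable state with frequency of order $(\log T)^{-\lfloor n/2\rfloor}$, at any fixed small accuracy. Such an input turns a small training error into a guarantee for all signals, and *iid* inputs can be exponentially worse. The same construction gives the exact order in $T$ of the cost of learning to regulate these plants.

## Appendix

A *test function* is a map $g:X\times U\to[-1,1]^q$ that is 1-Lipschitz in $x$. Constants in $O(\cdot)$ depend only on $N$, $\rho$ and $q$. We allow $N=0$, in which case a trajectory is just an input sequence.

### A. Comparison and Averaging

*Lemma 1:* Suppose that $0\le d(0)\le2$, that $\gamma\ge0$, and that

$$d(k+1)\le(1-a_k)d(k)+a_k(\rho d(k)+\gamma)$$

with $0<a\le a_k\le1$. Then $d(k)\le\gamma/(1-\rho)+2\exp(-(1-\rho)ak)$.

*Proof:* Each step multiplies $(d-\gamma/(1-\rho))_+$ by at most $1-(1-\rho)a$. ∎

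We record three consequences.

*Convexity.* Estimate (8) holds for every test function. By concatenating long repetitions of words, we see that any convex combination of values $\langle g\rangle_V$ is a limit of values $\langle g\rangle_W$.

*Rounding.* Let $|f-\hat f|\le\delta$ and $\hat\tau_i\le\tau_i\le(1+\delta)\hat\tau_i$. The system $(f,\tau)$ can be written with time constants $\hat\tau$ and the map $x_i+(\hat\tau_i/\tau_i)(f_i-x_i)$, which is within $3\delta$ of $\hat f_i$. By Lemma 1, entire trajectories of $(f,\tau)$ and $(\hat f,\hat\tau)$ with the same input differ by $O(\delta)$.

*Freezing.* Fix $0\le j<N$ and write $x=(p,z)$, where $p$ consists of the first $j$ states. Replacing $z$ by a constant $\zeta$ gives a *frozen* system of order $j$. We write $\langle g\rangle_{W,\zeta}$ for its periodic means.

Let $\bar p$ be a trajectory of the frozen system with the same input as $x$. If $|z(t)-\zeta|\le\eta$ for $0\le t\le k$, then

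$$|x(k)-(\bar p(k),\zeta)|\le\eta+2\exp(-(1-\rho)k/\tau_j).\tag{9}$$

To see this, assume $\eta\le2$ and apply Lemma 1 to $d=\max(|p-\bar p|,\eta)$ with $\gamma=(1-\rho)\eta$. The same argument, applied to two frozen systems, shows that $\langle g\rangle_{W,\zeta}$ is 1-Lipschitz in $\zeta$.

*Lemma 2:* Let $0<\delta<1$, and let $b$ be an integer with $\tau_j/\delta\le b\le\delta\tau_{j+1}$. Consider words whose length is either $b$ or at most $\delta b$. A *block* of such a word $W$ is any $b$ consecutive letters of $W^\infty$.

(a) Apply a block of $W$, starting with $|z-\zeta|\le\eta$. The mean of a test function $g$ over the block is within $\eta+O(\delta)$ of $\langle g\rangle_{W,\zeta}$. For $i>j$, the state $z_i$ changes by

$$\frac b{\tau_i}\big(\langle f_i\rangle_{W,\zeta}-z_i+\theta_i\big),\qquad|\theta_i|\le\rho\eta+O(\delta).$$

(b) Suppose that points $\zeta_0,\dots,\zeta_M$ and words $W_0,\dots,W_{M-1}$ satisfy, for all $t<M$ and $i>j$,

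$$\Big|\frac{\tau_i}b(\zeta_{t+1,i}-\zeta_{t,i})-\big(\langle f_i\rangle_{W_t,\zeta_t}-\zeta_{t,i}\big)\Big|\le\gamma.\tag{10}$$

Apply one block of each $W_t$ in turn. From any initial state, the mean of $g$ is

$$\frac1M\sum_{t<M}\langle g\rangle_{W_t,\zeta_t}+O\Big(\gamma+\delta+\frac{\tau_N}{Mb}\Big).$$

*Proof:* During a block, $z$ moves by at most $2\delta$. Let $\bar p$ be the periodic trajectory of the frozen system. By (9), the mean of $|x-(\bar p,\zeta)|$ over the block is at most $\eta+O(\delta)$. The block mean of $g(\bar p,\zeta,u)$ is within $O(\delta)$ of $\langle g\rangle_{W,\zeta}$, by the condition on $|W|$. This proves the first assertion of (a). For $f_i$, the term $\eta$ is multiplied by $\rho$. Summing (1) over the block gives the second assertion.

For (b), put $\eta_t=|z(tb)-\zeta_t|$. By (a) and (10), Lemma 1 applies to $\eta_t$ with $a=b/\tau_N$ and with $\gamma+O(\delta)$ in place of $\gamma$. The mean of $\eta_t$ is thus $O(\gamma+\delta+\tau_N/(Mb))$. Now apply (a) to each block. ∎

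### B. Proof of Proposition 1

We use induction on $N$. For $N=0$ a single letter suffices. Put $\delta=\epsilon/7$, and let $\Gamma'$ be a constant valid for all smaller orders at accuracy $\delta$. Choose an integer $M=O(1/\delta)$ with $2\exp(-(1-\rho)M)\le\delta$, and put

$$G=4(2M+\Gamma')/\delta,\qquad\ell=\lceil M\tau_N\rceil.$$

Let $\xi=(x(0),u(0))$ lie on an entire trajectory. By (3), the word $V=u(-\ell)\cdots u(-1)$ brings any state to within $\delta$ of $x(0)$.

Suppose first that $\tau_{i+1}\le G\tau_i$ for all $0\le i<N$. Take $V$ followed by $u(0)$. This word has length at most $(M+2)\tau_N\le(M+2)G^N$, and it gives a visit in every period.

Otherwise let $j$ be the largest index with $\tau_{j+1}>G\tau_j$. Then $\tau_N\le G^N\tau_{j+1}$. Write $x(0)=(p^*,\zeta)$. During the $\lceil M\tau_j\rceil$ steps before time zero, $z$ is within $4M/G\le\delta$ of $\zeta$. By (9), the system frozen at $\zeta$ has a reachable point $(p',u(0))$ with $|p'-p^*|\le2\delta$. Let $W'$ be the word given for this point by induction.

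Take $V$ followed by the first $b=\lfloor\delta\tau_{j+1}\rfloor$ letters of $(W')^\infty$. The total length is at most $(M+2)\tau_N$, and $b\ge2(2M+\Gamma')\tau_j$. Throughout the second part, $|z-\zeta|\le3\delta$. After its first $\lceil M\tau_j\rceil$ steps, (9) places the state within $4\delta$ of the frozen periodic trajectory.

Complete periods of $W'$ fill at least $b/2$ of the remaining steps. So at least $b/(2\Gamma')$ steps are within $4\delta+\delta+2\delta=\epsilon$ of $\xi$. They form a fraction at least $\delta/(4\Gamma'(M+2)G^N)$ of the word. All these constants are polynomial in $1/\epsilon$. ∎

### C. Proof of Proposition 2

Call two sorted vectors $\tau,\tau'$ *$\Gamma$-similar* if, for each $1\le i\le N$, the ratios $\tau_i/\tau_{i-1}$ and $\tau'_i/\tau'_{i-1}$ are equal or both exceed $\Gamma$. This is an equivalence relation. A prime on a mean indicates that it is computed with $\tau'$.

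*Lemma 3:* There is $\Gamma=C\epsilon^{-a}$, with $C,a$ depending only on $N,\rho,q$, with the following property. Fix $f$, a test function $g$, a sorted vector $\tau$, a cover $S$ and a word $V$. To each $\tau'$ that is $\Gamma$-similar to $\tau$, and each $H\ge\tau'_N$, one can assign a word $W$ such that

- $W$ depends only on $H$ and $(\tau'_i)_{i\in S}$;
- $|W|\le\Gamma H$;
- $|\langle g\rangle'_W-\langle g\rangle_V|\le\epsilon$.

*Proof:* We use induction on $N$, for all $q$ at once. Increasing $\Gamma$ only weakens the statement. Let $\delta$ be a sufficiently small multiple of $\epsilon$, with $1/\delta$ an integer. Let $\Gamma'\ge1$ be valid for all smaller orders, dimension $q+N$ and accuracy $\delta$. Put $G=2\Gamma'/\delta^4$ and $\Gamma=CG$ with $C$ large. It suffices to obtain length $O(H/\delta^2)$ and error $O(\delta)$.

We shall use a *sampling* fact. A convex combination of points in a cube of bounded dimension is within $O(\delta)$ of the plain average of $1/\delta$ of those points, with repetitions allowed. This follows from Carathéodory's theorem by rounding the weights.

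*Case 1: all consecutive ratios of $\tau$ are at most $G$.* This includes $N=0$. Here $\tau'=\tau$. Put $\ell=\lceil\tau_N/\delta\rceil$, and cut $\ell$ periods of the trajectory of $V^\infty$ into segments of length $\ell$. By sampling, choose $1/\delta$ segments whose means average to $\langle g\rangle_V+O(\delta)$. Let $W$ be the concatenation of their inputs. By (3), changing the initial state changes the mean over a segment by $O(\delta)$. So $W$ has the required properties.

*Preparation for the other cases.* Let $j$ be the largest index with $\tau_{j+1}>G\tau_j$. The vector $\tau'$ has the same $j$, and

$$\tau'_i/\tau'_{j+1}=\tau_i/\tau_{j+1}\qquad(i>j).\tag{11}$$

The first $j$ entries of $\tau$ and $\tau'$ are $\Gamma'$-similar, and $S\cap\{0,\dots,j\}$ is a cover for them. We can therefore apply the induction hypothesis to any frozen system, with the test function

$$\tilde g=(f_{j+1},\dots,f_N,g).$$

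Put $b=\lfloor\delta^3\tau_{j+1}\rfloor$ and $b'=\lfloor\delta^3\tau'_{j+1}\rfloor$. Then $\delta b\ge\Gamma'\tau_j$ and $\delta b'\ge\Gamma'\tau'_j$, so Lemma 2 applies to both systems.

Put $M=\lceil\tau_N/(\delta b)\rceil$, and replace $V$ by a repetition whose length is divisible by $Mb$. Cut it into words $V_t$ of length $b$. Let $\zeta_t=z(tb)$ along its periodic trajectory. Lemma 2(a) with $\eta=0$ gives

$$\langle g\rangle_V=\operatorname{avg}_t\langle g\rangle_{V_t,\zeta_t}+O(\delta),\tag{12}$$

$$\frac{\tau_i}b(\zeta_{t+1,i}-\zeta_{t,i})=\langle f_i\rangle_{V_t,\zeta_t}-\zeta_{t,i}+O(\delta)\qquad(i>j).\tag{13}$$

*Case 2: $S$ contains an index above $j$.* By (11), the supplied time constants determine $b'$. Apply induction to the system frozen at $\zeta_t$ and the word $V_t$, with $\delta b'/\Gamma'$ in place of $H$. This gives $W_t$ with $|W_t|\le\delta b'$ and

$$|\langle\tilde g\rangle'_{W_t,\zeta_t}-\langle\tilde g\rangle_{V_t,\zeta_t}|\le\delta.$$

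Since $b,b'\ge1/\delta$, (11) gives $\tau'_i/b'=(1+O(\delta))\tau_i/b$. The left side of (13) is at most 2 in absolute value. Hence $\zeta_t$ and $W_t$ satisfy (10) for $\tau'$ and $b'$, with $\gamma=O(\delta)$. Also $\tau'_N/(Mb')=O(\delta)$.

Divide the indices $t$ into runs of $M$ consecutive values. By (12) and sampling, choose $1/\delta$ runs over which $\langle g\rangle_{V_t,\zeta_t}$ averages to $\langle g\rangle_V+O(\delta)$. This choice does not involve $\tau'$. Form $W$ by taking, along these runs, the first $b'$ letters of each $W_t^\infty$. Lemma 2(b), applied to each run, gives error $O(\delta)$. The length is $Mb'/\delta=O(\tau'_N/\delta^2)$.

*Case 3: $S$ contains no index above $j$.* Since $S$ is a cover, $j=N-1\in S$, and $z$ is a scalar. We must construct $W$ without using $\tau'_N$ or $b'$.

For $c\in\delta\mathbb Z\cap[-1,1]$, let $\psi_c(\zeta)=(1-|\zeta-c|/\delta)_+$. These functions sum to 1 on $[-1,1]$. Put $\pi_c=\operatorname{avg}_t\psi_c(\zeta_t)$. When $\pi_c>0$, define

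$$(F_c,Y_c)=\pi_c^{-1}\operatorname{avg}_t\,\psi_c(\zeta_t)\,\langle(f_N,g)\rangle_{V_t,c}.$$

Frozen means are 1-Lipschitz in the frozen value, so (12) gives

$$\sum_c\pi_cY_c=\langle g\rangle_V+O(\delta).\tag{14}$$

In the same way, (13) gives

$$\pi_c(F_c-c)=\frac{\tau_N}b\operatorname{avg}_t\,\psi_c(\zeta_t)(\zeta_{t+1}-\zeta_t)+O(\delta\pi_c).$$

Let $\Psi_c$ be a primitive of $\psi_c$. Since $|\zeta_{t+1}-\zeta_t|\le2b/\tau_N$,

$$\psi_c(\zeta_t)(\zeta_{t+1}-\zeta_t)=\Psi_c(\zeta_{t+1})-\Psi_c(\zeta_t)+O\big(b^2/(\delta\tau_N^2)\big).$$

The differences of $\Psi_c$ cancel over a period. As $b/\tau_N\le\delta^3$, we obtain $\pi_c|F_c-c|=O(\delta^2+\delta\pi_c)$. There are $O(1/\delta)$ values of $c$, so

$$\sum_c\pi_c|F_c-c|=O(\delta).\tag{15}$$

By convexity, some word $V_c$ has $\langle\tilde g\rangle_{V_c,c}$ within $\delta$ of $(F_c,Y_c)$. Apply induction to it, with the supplied value $\tau'_{N-1}$ in place of $H$. We obtain $W_c$ with

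$$|W_c|\le\Gamma'\tau'_{N-1}\le\delta b',\qquad|\langle\tilde g\rangle'_{W_c,c}-(F_c,Y_c)|\le2\delta.$$

The constant sequence $(c,W_c)$ satisfies (10) with $\gamma=|F_c-c|+2\delta$, whatever the value of $\tau'_N$.

Apply $W_c^\infty$ for $\lceil H/\delta\rceil$ steps. For the analysis only, divide these steps into blocks of length $b'$. The incomplete last block is a fraction at most $\delta$ of the whole. By Lemma 2(b), the mean of $g$ is $Y_c+O(|F_c-c|+\delta)$ from any initial state.

Finally, sample $1/\delta$ values of $c$, using the vectors $(Y_c,|F_c-c|/2)$ and the weights $\pi_c$. Concatenate the corresponding stretches of input. By (14) and (15), the error is $O(\delta)$. The length is $O(H/\delta^2)$, and the word does not depend on $\tau'_N$.

At each step of the induction, $\Gamma$ remains polynomial in $1/\epsilon$. ∎

*Proof of Proposition 2(a):* Let $\delta$ be a small multiple of $\epsilon$. Take $\Gamma_0$ from Lemma 3 with $q=1$ and accuracy $\delta$. Sorted vectors of nonnegative powers of $1+\delta$ fall into at most

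$$\big(2+\log\Gamma_0/\log(1+\delta)\big)^N$$

classes of $\Gamma_0$-similarity.

Fix a member $(\hat f,\hat h)$ of a $\delta$-net of $\mathcal F$, an ordering of its states, a similarity class and a cover. Choose $\tau$ in the class and a word $V$ so that $\langle\hat h\rangle_V$ is within $\delta$ of its supremum over all such $\tau$ and $V$. For every $\tau'$ in the class, Lemma 3 gives a word $W$ whose mean is within $2\delta$ of the optimum for $\tau'$.

Let the rule return the first $\lceil\Gamma_0H/\delta\rceil$ letters of $W^\infty$. On arguments that do not arise from its class and cover, let it return zeros. There are at most $Q$ rules. For a given system, take the rule that corresponds to its rounded version. By the rounding estimate and (8), the mean output during the probe is at least $J^*-O(\delta)$. ∎

*Proof of Proposition 2(b):* Replace the output maps by the functions $g_\xi$ of (5), with $\xi\in X\times U$. This multiplies the covering numbers by at most a polynomial. For reachable $\xi$, Proposition 1 with accuracy $\epsilon/2$ gives $\sup_W\langle g_\xi\rangle_W\ge\epsilon/(2\Gamma)$. Apply (a) with accuracy $\epsilon/(4\Gamma)$. The mean of $g_\xi$ during some probe is then at least $\epsilon/(4\Gamma)$. Since $g_\xi\le\epsilon$, it is positive during a fraction at least $1/(4\Gamma)$ of that probe. ∎

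### D. Proofs of the Lower Bounds

Let $v_j$ be the filter of $u$ with time constant $2^j$, and put $d_j=v_j-v_{j+1}$. Call scale $j$ *active* at time $k$ if $|d_j(k)|>1/10$.

An *$m$-tuple* will mean a sequence $j_1<\dots<j_m$ of positive multiples of 6 with $2^{j_m+1}\le T$. It is active when all its scales are. For large $T$ there are at least $c_m(\log T)^m$ such tuples.

*Lemma 4:* For every $m$-tuple, the corresponding $2m$ filters have a reachable point at which every $|d_{j_r}|$ exceeds $1/5$.

*Proof:* Let the past input take the values $\pm1$, changing sign exactly $2^{j_1},\dots,2^{j_m}$ steps before time zero. With $\alpha=2^{-j}$,

$$d_j(0)=\pm2\sum_r(-1)^r\varphi_j(2^{j_r}),\qquad\varphi_j(\ell)=(1-\alpha/2)^\ell-(1-\alpha)^\ell.$$

We have $\varphi_j(2^j)\ge1/2-1/e>0.13$ and $0\le\varphi_j(\ell)\le\min(\ell\alpha/2,\,1/(\ell\alpha))$. When $j$ belongs to the tuple, the terms with $j_r\ne j$ total at most $3/126<0.024$. Hence $|d_j(0)|>1/5$. ∎

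*Lemma 5:* For every input and every $K$, the number of pairs consisting of a time $0\le k<K$ and an $m$-tuple active at $k$ is at most $C_m(K+T)$.

*Proof:* The transfer function from $u$ to $d_j$ is

$$\frac{(\alpha/2)(w-1)}{(w-1+\alpha)(w-1+\alpha/2)},\qquad\alpha=2^{-j}.$$

For $|w|=1$ and $r=|w-1|$, we have $|w-1+\alpha|^2=\alpha^2+(1-\alpha)r^2$. The modulus of the transfer function is therefore at most $2\min(\alpha/r,r/\alpha)$. The sum of its squares over $j\ge6$ is bounded by an absolute constant.

Let $I$ be an interval of $2^{J-6}$ time steps. On $I$, the signal $d_j$ is the response to the input on $I$ plus a free response. After $t$ steps the free response is at most $2(1-2^{-j-1})^t$, so its sum of squares is $O(2^j)$. Parseval's identity now gives

$$\sum_{6\le j<J}\ \sum_{k\in I}d_j(k)^2\le C|I|.\tag{16}$$

Let $A_j$ be the union of the dyadic intervals of length $2^{j-6}$ that contain a time at which $j$ is active. Since $|d_j(k+1)-d_j(k)|\le3\cdot2^{-j}$, we have $|d_j|>1/20$ on $A_j$. By (16), every finite union $\Omega$ of dyadic intervals of length $2^{J-6}$ satisfies

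$$\sum_{6\le j<J}|A_j\cap\Omega|\le400C\,|\Omega|.\tag{17}$$

Take a dyadic interval $I$ that starts at zero, with $K+T\le|I|\le2(K+T)$. The set $I\cap A_{j_2}\cap\dots\cap A_{j_m}$ is a union of dyadic intervals of length $2^{j_2-6}$. So (17) can be used to sum over $j_1$, then over $j_2$, and so on. This gives

$$\sum_{j_1<\dots<j_m}|I\cap A_{j_1}\cap\dots\cap A_{j_m}|\le(400C)^m|I|.\qquad∎$$

*Proof of Theorem 1(b):* Let $m=\lfloor n/2\rfloor$. The case $m=0$ is trivial. Each $m$-tuple defines a system of the class, with the remaining time constants equal to 1. Within $1/20$ of the point given by Lemma 4, the tuple is active. Take expectations in Lemma 5, divide by $K$, and let $K\to\infty$. We obtain $c_m(\log T)^mR_\epsilon\le C_m$. ∎

*Proof of Theorem 2(c) and of the lower bound in Theorem 3:* Let $m=\lfloor(n-1)/2\rfloor$. To the filters of an $m$-tuple add a state $z$ with time constant $T$, driven by

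$$f_z=\tfrac14\min_r\,(|d_{j_r}|-\tfrac1{10})_+.$$

If $m=0$, use $f_z=|u|$ and regard the empty tuple as always active. These systems satisfy (2) with $\rho=1/2$.

By Lemma 4 and Proposition 1 with accuracy $1/40$, there is a word $V$ with

$$\langle z\rangle_V=\langle f_z\rangle_V\ge\beta,$$

where $\beta>0$ depends only on $m$. For $m=0$ this holds with $\beta=1$. Take the output $y=(z-\beta/2)_+$. Each of these plants has $J^*\ge\beta/2$ and a reachable point with $z\ge\beta$.

Start all of them at the zero state. Then $z(k)$ is at most $1/T$ times the number of earlier times at which the tuple was active. Suppose that an input of length $K$ produces a nonzero output in every one of these plants. Then every tuple is active at least $\beta T/2$ times. Thus $K\ge\beta T/2$, and Lemma 5 gives

$$c_m(\log T)^m\,\beta T/2\le C_m(K+T).$$

Together these inequalities imply

$$K\ge cT(\log T)^m.\tag{18}$$

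Let $\epsilon\le\beta/100$. A word as in Theorem 2(a) produces a nonzero output in every one of the plants, so its length satisfies (18).

For the adaptive tasks, consider the input generated when all measurements are zero. Up to any time below the bound (18), at least one of these finitely many plants is consistent with those measurements. That plant is at distance at least $\beta/2>46\epsilon$ from the plant with $h=0$. An identification procedure that is correct with probability one therefore cannot yet have stopped. Likewise, with positive probability a controller has earned nothing on one of the plants. Then (7) forces $\Delta\ge K(\beta/2-9\epsilon)$ for every such $K$. ∎

### E. Proof of Theorem 2(b)

Note that $\lceil n/2\rceil=\lfloor(n-1)/2\rfloor+1$. By the rounding estimate, there is a set $\mathcal V_0$ of at most $Q(\log T)^n$ candidate systems in the class such that the plant is within distance $\epsilon$ of some $A^*\in\mathcal V_0$.

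*Experiments.* Apply Proposition 2(b), with $H=T$, to the systems of order $2N$ formed by two candidates with a common input. Before every probe, apply zero input for $O(T\log(2/\epsilon))$ steps. The *nominal response* of a candidate is its response to the probe from its zero-input equilibrium. By (3), every measurement is within $3\epsilon$ of the nominal response of $A^*$.

For a candidate $A$, let $\mathcal P(A)$ be the set of all probes whose supplied time constants consist of ones, rounded time constants of $A$, and at most $\lceil n/2\rceil$ further grid values. Running all of $\mathcal P(A)$ takes at most $QT(\log T)^{\lceil n/2\rceil}$ steps.

*A common cover.* Given candidates $A,A'$, mark $n$ states of each, including all those with $\tau_i\ne1$. Sort the $2N$ states with the unmarked ones first, and number the marked ones $1,\dots,2n$. For $0\le t\le n$, the set

$$S_t=\{2,4,\dots,2t\}\cup\{2t+1,2t+3,\dots,2n-1\}$$

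has $n$ elements. Together with the unmarked states and the index 0, it is a cover.

The sets $S_0$ and $S_n$ partition the marked states, and $S_{t+1}$ differs from $S_t$ by one exchange. Hence some $S_t$ contains $\lceil n/2\rceil$ states of $A$ and $\lfloor n/2\rfloor$ states of $A'$. The probes for this cover lie in $\mathcal P(A)\cap\mathcal P(A')$. By Proposition 2(b), the largest difference between the two nominal responses on these probes is at least

$$D(A,A')-2\epsilon.\tag{19}$$

Call the pair *far* if $D(A,A')>14\epsilon$. For each unordered far pair, fix a *witness*. This is a probe in $\mathcal P(A)\cap\mathcal P(A')$ and a time in it at which the nominal responses differ by more than $12\epsilon$.

*Elimination.* Let $\mathcal V$ be the current set of candidates. For a far pair, let $\omega(A',A)$ be the fraction of $\mathcal V$ whose nominal response at the witness differs from that of $A$ by more than $6\epsilon$. For other pairs, put $\omega(A',A)=1$. By the triangle inequality,

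$$\omega(A',A)+\omega(A,A')\ge1.$$

So the mean of $\omega$ is at least $1/2$ when its arguments are drawn independently from any one distribution. By the minimax theorem, there is a distribution of $A'$ on $\mathcal V$ such that $\mathbb E\,\omega(A',A)\ge1/2$ for every $A\in\mathcal V$.

Draw $A'$ from this distribution and run $\mathcal P(A')$. If every measurement is within $17\epsilon$ of the nominal response of $A'$, stop and return $A'$. Otherwise delete every candidate that misses some measurement by more than $3\epsilon$, and repeat.

The candidate $A^*$ is never deleted. If $A'$ and $A^*$ are not far, the procedure stops. If they are far and it does not stop, it deletes a fraction at least $\omega(A',A^*)$ of $\mathcal V$. Counting $|\mathcal V|$ as zero after stopping, its expectation at least halves in each round. The probability of more than $r$ rounds is therefore at most $2^{-r}|\mathcal V_0|$. The expected number of rounds is $O(1+\log|\mathcal V_0|)\le Q\log(2\log T)$.

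On stopping, the nominal responses of $A'$ and $A^*$ differ by at most $20\epsilon$ throughout $\mathcal P(A')$. By (19), $D(A',A^*)\le22\epsilon$. So $A'$ is within $23\epsilon$ of the plant. ∎
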